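# Limits to the Performance of Empirical Risk Minimization in Weak Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well one can forecast with a linear rule computed from the empirical risk function alone, as principal component regression, ridge regression and the lasso are. The data are i.i.d. and sub-Gaussian. There are $K\ge2$ factors with eigenvalues between $p^\alpha$ and $\kappa p^\alpha$, and conditionally Gaussian idiosyncratic shocks whose common variance stays within $h$ of one. Let $\delta=hp^{1-\alpha}/T$. When $(K+p^{1-2\alpha})/T$ is negligible relative to $\min(\delta^2,1)$, we find the asymptotic minimax excess risk of such procedures, including its constant. It is of order $\min(\delta^2,1)$, although a procedure that processes the sample in blocks attains $(K+p^{1-2\alpha})/T$ up to logarithms. When $K\to\infty$, selecting among $e^{o(K)}$ such procedures does not lower the bound.

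## 1 Introduction

Principal component regression (PCR) forecasts a target from a few principal components of a large panel, and it underlies diffusion index forecasting (Stock and Watson, 2002). Brownlees, Guðmundsson and Wang (2024), henceforth BGW, treat PCR as a regularized empirical risk minimizer. They bound its excess risk when the $K$ leading eigenvalues of the predictor covariance matrix are of order $p^\alpha$. For $\alpha<1$ their guarantee weakens, and eventually disappears, as the number of predictors $p$ grows relative to the sample size $T$.

This paper asks whether a better regularizer could prevent that deterioration. We show that it cannot, because the empirical risk function lacks the information needed to do better.

Let $\{(Y_t,X_t')'\}_{t=1}^T$ be i.i.d. zero-mean vectors in $\mathbb R\times\mathbb R^p$, stacked in $\mathbf Y$ and $\mathbf X$. The empirical risk and the risk of the linear rule $\theta'X_t$ are
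$$R_T(\theta)=\frac1T\|\mathbf Y-\mathbf X\theta\|^2,\qquad R(\theta)=\mathbb E(Y_t-\theta'X_t)^2,$$
and $R^*=\min_\theta R(\theta)$. We call a procedure $\hat\theta\in\mathbb R^p$ **risk-based** if it is a measurable, possibly randomized, function of the map $R_T(\cdot)$. Equivalently, it sees the data only through $(\mathbf X'\mathbf X,\mathbf X'\mathbf Y,\mathbf Y'\mathbf Y)$.

Every penalized or constrained minimizer of $R_T$ is risk-based, even if the penalty or constraint is itself computed from $R_T$. Examples are PCR with any eigenvalue-based choice of rank, ridge regression with a penalty of either sign, and the lasso. Partial least squares and full-sample gradient descent are also risk-based.

When $p\ge T$ and there is no approximation error, Theorem 1 of BGW bounds the excess risk of PCR by a multiple of
$$K\log (T)\left\{\frac1T+p^{1/r_\beta}\Big(\frac{p^{1-\alpha}}T\Big)^2\right\}.\tag{1}$$
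The mixing exponent $r_\beta$ may be taken arbitrarily large for independent data. Their lower bound concerns PCR only and is of order $K/T$, so it leaves open whether the second term in (1) is needed.

We study a sub-Gaussian model with $K\ge2$ factors and leading eigenvalues in $[p^\alpha,\kappa p^\alpha]$. The idiosyncratic shocks are conditionally Gaussian with a common random variance in $[1-h,1+h]$. Put $\delta=hp^{1-\alpha}/T$ and suppose that $(K+p^{1-2\alpha})/T=o(\min(\delta^2,1))$. Our main result is that the minimax excess risk of risk-based procedures is, in probability, asymptotically equal to an explicit function $\Psi(\delta)$. This function behaves like $\delta^2$ near zero and equals $\{(\kappa-1)/(\kappa+1)\}^2$ beyond a finite threshold.

In particular, take $h=1$, fixed $K\ge2$ and $\alpha\in[1/2,1)$. Then no risk-based procedure attains the rate $1/T$ once $p^{1-\alpha}/\sqrt T\to\infty$, and none is uniformly consistent once $p^{1-\alpha}\ge T$. The sample itself permits the rate $\log^2(T)/T$ in both cases.

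Three bodies of work are close to ours. First, the analyses of weak loadings by Bai and Ng (2023) and Boot and Keijsers (2025) assume $p^{1-\alpha}/T\to0$. It is also well known that time-varying idiosyncratic variance distorts principal components (Jones, 2001; Bai, 2003). We show that the distortion cannot be undone from the sample second moments, even when the law of the volatility and the factors is known.

Second, many small eigenvalues inflate the sample spectrum and act as an unintended ridge penalty (Hucker and Wahl, 2023; Tsigler and Bartlett, 2023). Under Gaussian designs, Zhao (2026) derives a resulting lower bound for PCR of every rank, and Kim et al. (2026) derive lower bounds for monotone spectral filters. That inflation can be subtracted (Dicker and Foster, 2013; Zhao, 2026), and the corrected estimators are again risk-based. Indeed, $R_T$ is a sufficient statistic for zero-mean i.i.d. Gaussian data, so no such model can separate risk-based procedures from general ones. Our bound covers every such correction. Lu, Goodhill and Hu (2026) make the related observation that generalized cross-validation approximates leave-one-out risk poorly under elliptical designs.

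Third, Gurdogan and Shkolnik (2024) use a rotation argument to show that the overlaps between sample and population eigenvectors cannot be estimated consistently when the sample size is fixed. Our proof also rests on a symmetry. Here the symmetry preserves only the empirical risk, while the full sample remains informative.

Section 2 sets out the model, Section 3 states the main results, and Section 4 proves them from a series of propositions. Section 5 treats sample splitting and Section 6 concludes. The appendix contains the remaining proofs.

## 2 Notation, Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants $\alpha\in(0,1]$ and $\kappa>1$ are fixed, while $p$, $K$ and $h\in(0,1]$ may depend on $T$. Procedures may use all of these numbers. Define
$$\lambda=p^\alpha,\qquad \rho=\frac{p}{\lambda T},\qquad \delta=h\rho,\qquad e_T^2=\frac{K+p^{1-2\alpha}}T.$$

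**Assumption 1** (Distribution). *The data are generated by*
$$X_t=BF_t+s_tG_t,\qquad Y_t=\vartheta'F_t+\varepsilon_t,$$
*where $B\in\mathbb R^{p\times K}$ and $\|\vartheta\|\le1$. The sequences $(F_t,s_t)$, $G_t\sim\mathcal N(0,I_p)$ and $\varepsilon_t\sim\mathcal N(0,1)$ are i.i.d. and mutually independent. Moreover, $\mathbb EF_tF_t'=I_K$ and $\mathbb E\exp(v'F_t)\le\exp(\|v\|^2)$ for all $v$.*

**Assumption 2** (Volatility). *$s_t\ge0$, $\mathbb Es_t^2=1$ and $|s_t^2-1|\le h$.*

The factors and the volatility may be dependent. For instance, different factors may dominate in calm and in turbulent periods.

**Assumption 3** (Eigenvalues). *The $K$ largest eigenvalues of $\Sigma=\mathbb EX_tX_t'=BB'+I_p$ lie in $[\lambda,\kappa\lambda]$.*

We denote by $\mathcal C_T$ the class of distributions satisfying Assumptions 1–3.

**Assumption 4** (Dimensions). *$K\ge2$, $\delta$ converges in $[0,\infty]$, and $e_T/\min(\delta,1)\to0$ as $T\to\infty$.*

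This assumption selects the regime in which the effect we study dominates ordinary sampling error. It implies $K/T\to0$. Since $e_T^2/\delta^2\ge T/p$, it also implies $p/T\to\infty$. Hence $\lambda\to\infty$, and $1/\lambda\le e_T$ for large $T$.

Write $\Sigma=\lambda V_K\Lambda_KV_K'+V_RV_R'$ for the eigendecomposition, so that $\Lambda_K$ is diagonal with entries in $[1,\kappa]$. Let $P_t=(\lambda\Lambda_K)^{-1/2}V_K'X_t$ be the population principal components and let $\theta^*$ minimize $R$.

**Lemma 1.** *Suppose Assumptions 1–3 hold and $\lambda>1$. Then:*

*(i) $\theta^*$ lies in the range of $B$, $\|\theta^*\|\le\lambda^{-1/2}$, $\|B'\theta^*-\vartheta\|\le1/\lambda$, and*
$$R(\theta)-R^*=\|B'(\theta-\theta^*)\|^2+\|\theta-\theta^*\|^2.$$

*(ii) $Y_t=P_t'\vartheta^*+\varepsilon_t+\chi_t$, where $\vartheta^*=(\lambda\Lambda_K)^{1/2}V_K'\theta^*$, $\|\vartheta^*\|\le1$, $\mathbb EX_t\chi_t=0$ and $\mathbb E\chi_t^2\le1/\lambda$.*

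*(iii) $\mathbb E\exp(v'X_t)\le\exp(v'\Sigma v)$ for all $v$.*

Thus the distributions in $\mathcal C_T$ satisfy the distribution, dependence and eigenvalue assumptions of BGW, for every $r_\beta$, with zero approximation error. A lower bound over $\mathcal C_T$ is therefore a lower bound under those assumptions.

Finally, define
$$\bar c=\frac{\kappa+1}2,\qquad \Delta=\frac{\kappa-1}2,\qquad \bar\delta=\frac{\sqrt\kappa\,\Delta}{\bar c},$$
and
$$\Psi(\delta)=\frac{d^2}{a^2+d^2},\qquad\text{where } d=\min(\delta,\bar\delta),\quad a=\bar c-\sqrt{\Delta^2-d^2}.\tag{2}$$
Note that $1\le a\le\kappa/\bar c$, $(a-1)(\kappa-a)=d^2$ and $d^2/\kappa\le\Psi(\delta)\le d^2$.

## 3 Limits to the Performance of Empirical Risk Minimization

Our main result is the following lower bound.

**Theorem 1.** *Suppose Assumption 4 holds. For every sequence of risk-based procedures $\hat\theta$ and every $\eta\in(0,1)$,*
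$$\liminf_{T\to\infty}\ \sup_{\mathbb P\in\mathcal C_T}\ \mathbb P\Big(R(\hat\theta)-R^*\ge(1-\eta)\Psi(\delta)\Big)\ge\frac12.$$
*The supremum may be restricted to a subclass $\mathcal C_T^0$ on which the law of $(F_t,s_t)$ and all eigenvalues of $\Sigma$ are known, with each leading eigenvalue equal to $\lambda$ or $\kappa\lambda$.*

The constant cannot be raised. For a bounded measurable $\phi:\mathbb R\to\mathbb R$, define the risk-based procedure
$$\hat\theta_\phi=\phi\Big(\frac{\mathbf X'\mathbf X}{\lambda T}-\rho I_p\Big)\frac{\mathbf X'\mathbf Y}{\lambda T},$$
where $\phi$ acts on the eigenvalues.

**Theorem 2.** *Suppose Assumption 4 holds and let $\eta>0$.*

*(i) There is a bounded $\phi$, depending only on $\kappa$, $\eta$ and $\lim\delta$, such that*
$$\sup_{\mathbb P\in\mathcal C_T}\mathbb P\Big(R(\hat\theta_\phi)-R^*>(1+\eta)\Psi(\delta)\Big)\to0.$$
*If $\delta\to0$, one may take $\phi_0(x)=x^{-1}1\{x\ge1/2\}$. If $\lim\delta\ge\bar\delta$, one may take $\phi\equiv1/\bar c$.*

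*(ii) If $\rho\to0$, the excess risk of PCR with $K$ components is at most $(1+\eta)(1+h)^2\rho^2$ with probability tending to one, uniformly over $\mathcal C_T$.*

Together the theorems show that, at any fixed level in $(1/2,1)$, the minimax quantile of the excess risk of risk-based procedures is $(1+o(1))\Psi(\delta)$. We draw four consequences.

First, the exponents in the dimension restrictions of BGW are sharp for independent data, whatever the regularizer. Let $h=1$, let $K\ge2$ be fixed, and let $\alpha\in[1/2,1)$ and $p=\lfloor T^{r_p}\rfloor$. BGW obtain the rate $\log(T)/T$ when $r_p\le r_\beta/\{1+2(1-\alpha)r_\beta\}$, and they assume $r_p<r_\beta/\{1+(1-\alpha)r_\beta\}$ for light-tailed data. As $r_\beta\to\infty$, these thresholds increase to
$$\frac1{2(1-\alpha)}\qquad\text{and}\qquad\frac1{1-\alpha}.$$
By Theorem 1, above the first threshold every risk-based procedure is polynomially slower than $1/T$. From the second threshold onward, none is uniformly consistent.

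Second, when $\delta\to0$ we have $\Psi(\delta)\sim\delta^2$. The optimal filter $\phi_0$ is PCR with the average eigenvalue inflation subtracted, as in Zhao (2026). That estimator is therefore minimax to first order among risk-based procedures. For $h=1$, ordinary PCR is asymptotically within a factor of four of the optimum.

Third, when $\delta\ge\bar\delta$ we have
$$\Psi(\delta)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,$$
which is the Kantorovich constant for one step of steepest descent. A fixed multiple of $\mathbf X'\mathbf Y$ attains it, so the sample covariance matrix adds nothing in the worst case. If $\rho\to\infty$ and $e_T\to0$, vanishing volatility fluctuations $h=\bar\delta/\rho$ already have this effect. For large $\kappa$ the constant approaches one, a level that $\hat\theta=0$ achieves.

Fourth, $\Psi$ describes the whole transition between these regimes. For fixed $\delta$, it tends to $\delta^2/(1+\delta^2)$ as $\kappa\to\infty$. When $0<\lim\delta<\bar\delta$, we obtain the filter in Theorem 2 from a minimax theorem and do not have it in closed form.

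## 4 Proof of Main Results

Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\eta$. All $O_P$ statements are uniform over the class considered. We abbreviate $\Psi=\Psi(\delta)$.

### 4.1 The lower bound

We arrange for the target to be almost uncorrelated, in sample, with the leading sample principal components. Reflecting the loadings along the corresponding eigenvectors then leaves the empirical risk essentially unchanged, so a risk-based procedure cannot know with which sign to use those components. Out of sample they are needed.

Let $k=\lfloor K/2\rfloor$ and $r=\bar c-a\ge\Delta^2/\bar c$. Define the $K\times K$ matrices
$$J=\begin{pmatrix}I_k&0&0\\0&-I_k&0\\0&0&1\end{pmatrix},\qquad \Lambda=\begin{pmatrix}(\bar c-d)I_k&rI_k&0\\ rI_k&(\bar c+d)I_k&0\\0&0&\kappa\end{pmatrix},$$
omitting the last row and column if $K$ is even. Since $r^2+d^2=\Delta^2$, the eigenvalues of $\Lambda$ are $1$ and $\kappa$.

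Let $\zeta_t$ be fair signs and let $\xi_t\sim\mathcal N(0,I_K)$, all independent. The class $\mathcal C_T^0$ is given by
$$F_t=\frac{(I_K+\zeta_tJ)\xi_t}{\sqrt2},\qquad s_t^2=1+\zeta_t\frac d\rho,\qquad B=V(\lambda\Lambda-I_K)^{1/2},$$
where $V'V=I_K$ and $\|\vartheta\|\le1$. Assumptions 1–3 hold because $(I_K\pm J)/2$ are complementary projectors and $d/\rho\le h$.

The smallest eigenvalue of $\Lambda+dJ$ is $a$, with eigenspace $\mathcal S=\{(x',-x',0)':x\in\mathbb R^k\}$. All its other eigenvalues are at least $a+2r$. Let $\Pi$ be the projector onto $\mathcal S$. For $x\in\mathcal S$ we have $\Lambda x=ax-dJx$ and $Jx\perp\mathcal S$. Hence, for a unit vector $m\in\mathcal S$, the unit vector $\nu=(dm+aJm)/\sqrt{a^2+d^2}$ satisfies
$$\nu'\Lambda\Pi=0,\qquad \nu'm=\sqrt\Psi.\tag{3}$$
So $m$ lies at distance at least $\sqrt\Psi$ from $\Lambda\mathcal S$, which is the origin of the constant.

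Stack $F_t'$, $G_t'$ and $\varepsilon_t$ in $\mathbf F$, $\mathbf G$ and $\boldsymbol\varepsilon$, and let $\mathbf S=\operatorname{diag}(s_1,\dots,s_T)$. The matrix $M=(\mathbf F'\mathbf F/T)^{1/2}$ is nonsingular with probability tending to one, and we condition on this event. Put $\mathbf Q=\mathbf FM^{-1}/\sqrt T$ and $S_0=(I_K+dJ/\rho)^{1/2}$.

**Lemma 2.** *On $\mathcal C_T^0$ we have $R_T(\theta)=\|y-Z\theta\|^2+R^\perp(\theta)$, where*
$$Z=MB'+\frac{S_0W}{\sqrt T},\qquad y=M\vartheta+\frac{\mathbf Q'\boldsymbol\varepsilon}{\sqrt T},\qquad W=\mathbf Q'\mathbf G.$$
*The function $R^\perp$ does not involve $(V,\vartheta)$. Given $\{(\zeta_t,F_t)\}$, the objects $W$, $\mathbf Q'\boldsymbol\varepsilon$ and $R^\perp$ are independent, and the first two are standard Gaussian.*

Fix $b_1$ and $b$ with $\sqrt{1-\eta}<b_1<b<1$. Set $\bar e=e_T^{2/3}d^{1/3}$ and $\tau=e_T^{1/3}d^{2/3}$, so that $e_T\ll\bar e\ll\tau\ll d$. We use the prior
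$$V=OV_0,\qquad \vartheta=bm+\tau\gamma/\sqrt K.$$
Here $V_0$ is fixed, $O$ is Haar distributed on the orthogonal group of $\mathbb R^p$, $m$ is uniform on the unit sphere of $\mathcal S$, and $\gamma\sim\mathcal N(0,I_K)$, all independently. For the rest of the lower bound, $\mathbb P$ is the joint law of parameters and data.

Write $B=OB_0$, $W_0=WO$ and $Z_0=ZO=MB_0'+S_0W_0/\sqrt T$. The matrix $W_0$ is standard Gaussian and independent of $O$. Let $\mathcal G$ be generated by $\{(\zeta_t,F_t)\}$, $W_0$, $R^\perp$, $m$ and any randomization used by the procedure.

Let $\hat u_1,\dots,\hat u_K$ be orthonormal eigenvectors of $ZZ'=Z_0Z_0'$, chosen as a function of that matrix and ordered by increasing eigenvalue. Let $\hat\Pi$ project onto the first $k$ of them, and put $H=B'Z'/\lambda=B_0'Z_0'/\lambda$. These objects are all $\mathcal G$-measurable.

**Proposition 1.** *The event $\mathcal E=\{\|M-I_K\|+\|\hat\Pi-\Pi\|+\|H-\Lambda\|\le\bar e\}$ has probability tending to one.*

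To make the symmetry exact we change measure. Under $\widetilde{\mathbb P}(\cdot\mid\mathcal G)$, let $O$ be Haar distributed and, independently,
$$y\sim\mathcal N\big(b\hat\Pi m,\ (\tau^2/K+1/T)I_K\big).$$

**Proposition 2.** *Uniformly on $\mathcal E$, the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P(\cdot\mid\mathcal G)\,\|\,\widetilde{\mathbb P}(\cdot\mid\mathcal G))$ between the two laws of $(O,y)$ is $o(K)$.*

Call $\theta$ *accurate* if $\|B'\theta-bm\|\le b_1\sqrt\Psi$ and $\|\theta\|\le d+\lambda^{-1/2}$. Given $\mathcal G$, the accuracy of a risk-based procedure is determined by $(O,y)$.

**Proposition 3.** *There is a $\mathcal G$-measurable $\Xi\ge0$ with $\mathbb E\Xi\le27\kappa^4$ such that, on $\mathcal E$ and for large $T$, every risk-based procedure satisfies*
$$\widetilde{\mathbb P}(\hat\theta\text{ is accurate}\mid\mathcal G)\le\min\Big\{\frac12,\ 2\exp\Big(-\frac{cK}{1+\Xi}\Big)\Big\}.$$

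*Proof of Theorem 1.* With probability tending to one, $\|\vartheta\|\le1$ and
$$\|\vartheta-bm\|+1/\lambda\le(b_1-\sqrt{1-\eta})\sqrt\Psi.$$
On this event the distribution belongs to $\mathcal C_T^0$, and by Lemma 1(i) any $\theta$ with excess risk below $(1-\eta)\Psi$ is accurate. It therefore suffices to show that $\limsup\mathbb P(\hat\theta\text{ is accurate})\le1/2$. Passing to a subsequence, we may assume that $K$ is bounded or diverges.

If $K$ is bounded, the claim follows from Propositions 1–3 and Pinsker's inequality. If $K\to\infty$, fix $x>0$. On $\mathcal E\cap\{\Xi\le x\}$, Lemma A.1(iii) gives
$$\mathbb P(\hat\theta\text{ is accurate}\mid\mathcal G)\le\frac{o(K)+\log2}{cK/(1+x)-\log2}\to0.\tag{4}$$
Since $\mathbb P(\Xi>x)\le27\kappa^4/x$ and $x$ is arbitrary, the unconditional probability tends to zero. ∎

### 4.2 The upper bound

We return to the full class $\mathcal C_T$. Call a symmetric matrix $A$ *admissible* if its eigenvalues lie in $\{0\}\cup[1,\kappa]$, and write $\Pi_A$ for the projector onto its range. Put $\hat\Gamma=\mathbf X\mathbf X'/(\lambda T)-\rho I_T$.

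**Proposition 4.** *Suppose Assumptions 1–4 hold. There is a random admissible matrix $A$ of rank $K$ such that*
$$\|\hat\Gamma-A-\rho(\mathbf S^2-I_T)\|=O_P(e_T).$$
*Moreover, for any deterministic, uniformly bounded sequence of filters $\phi$,*
$$\sqrt{R(\hat\theta_\phi)-R^*}\le\|(A\phi(\hat\Gamma)-I)\Pi_A\|+\|A\phi(\hat\Gamma)-\Pi_A\|\,O_P(\lambda^{-1/2})+O_P(e_T).\tag{5}$$

In particular $\|\hat\Gamma-A\|\le\delta+O_P(e_T)$. What remains is the deterministic problem of inverting a singular matrix on its range, given only a perturbation of it. The next result solves this problem without any gap in the perturbed spectrum.

**Proposition 5.** *Let $0<\delta_0<\bar\delta$ and $\psi>\Psi(\delta_0)$. There is a bounded step function $\phi$ such that*
$$\|(A\phi(\Gamma)-I)\Pi_A\|^2\le\psi$$
*for all admissible $A$ and symmetric $\Gamma$, of any dimension, with $\|\Gamma-A\|\le\delta_0$.*

*Proof of Theorem 2.* If $\lim\delta\ge\bar\delta$, use (5) and $\|(A/\bar c-I)\Pi_A\|\le\Delta/\bar c$. If $0<\lim\delta<\bar\delta$, use (5) and Proposition 5, with $\delta_0>\lim\delta$ and $\Psi(\delta_0)<\psi<(1+\eta)\Psi(\lim\delta)$.

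Suppose $\delta\to0$. Let $N=\hat\Gamma-A$ and $x=\|N\|$, and work on the event $x\le1/4$. Then $\hat\Gamma$ has $K$ eigenvalues of at least $1-x$, with projector $E$, and its other eigenvalues lie in $[-x,x]$. Hence
$$\|\Pi_A(I-E)\|\le\|A(I-E)\|\le2x.$$
Also,
$$A\phi_0(\hat\Gamma)-\Pi_A=-\Pi_A(I-E)-\Pi_AN\phi_0(\hat\Gamma).$$
The first norm in (5) is therefore at most $4x^2+x/(1-x)$, and the second is at most $4x$. Since $x\le\delta(1+o_P(1))$ and $\Psi\sim\delta^2$, part (i) follows.

For part (ii), repeat this argument with $\hat\Gamma+\rho I$ in place of $\hat\Gamma$, so that $x\le(1+h)\rho+O_P(e_T)$. When $x\le1/4$, the filter $\phi_0(\cdot+\rho)$ gives exactly PCR with $K$ components. ∎

## 5 Performance of Empirical Risk Minimization with Sample Splitting

Cross-validation uses individual observations, so Theorem 1 does not cover it. When the number of factors grows, the lower bound survives even an oracle's choice among many candidates.

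**Theorem 3.** *Suppose Assumption 4 holds and $K\to\infty$. Let $\hat\theta_1,\dots,\hat\theta_L$ be risk-based procedures with $\log L=o(K)$. For every $\eta\in(0,1)$,*
$$\sup_{\mathbb P\in\mathcal C_T^0}\mathbb P\Big(\min_{l\le L}R(\hat\theta_l)-R^*\ge(1-\eta)\Psi(\delta)\Big)\to1.$$

BGW allow $K$ to grow like a positive power of $T$. In that case the theorem covers any method that selects a regularizer from a grid of polynomial size and then fits it on the full sample.

Splitting the sample for the fit itself does remove the obstacle. Take $n$ disjoint blocks $\mathcal I_1,\dots,\mathcal I_n$ of length $\lfloor T/n\rfloor$, set $\theta_0=0$, and iterate
$$\theta_j=\theta_{j-1}+\frac{\mu_j}{|\mathcal I_j|}\sum_{t\in\mathcal I_j}X_t(Y_t-X_t'\theta_{j-1}).$$
The next bound is a routine mini-batch gradient calculation (compare Jain et al., 2018). We include it to show that the loss in Theorem 1 is specific to the empirical risk.

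**Proposition 6.** *Suppose Assumption 4 holds and $T$ is large.*

*(i) With $n=\lceil\kappa\log(1/e_T)\rceil$ and $\mu_j=1/(\kappa\lambda)$, we have $\mathbb ER(\theta_n)-R^*\le Ce_T^2\log^2(1/e_T)$ on $\mathcal C_T$.*

*(ii) With $n=2$, $\mu_1=1/\lambda$ and $\mu_2=1/(\kappa\lambda)$, we have $\mathbb ER(\theta_2)-R^*\le Ce_T^2$ on $\mathcal C_T^0$.*

For example, take $K=2$, $h=1$, $\alpha=1/2$ and $p=T^2$. On $\mathcal C_T^0$, the empirical risks of the two halves of the sample yield excess risk $O(1/T)$. Their average yields no uniformly consistent linear rule.

## 6 Conclusions

For i.i.d. factor data with a common idiosyncratic volatility, in the regime of Assumption 4, the best worst-case excess risk of a linear rule computed from the empirical risk is asymptotically $\Psi(hp^{1-\alpha}/T)$. The term $(p^{1-\alpha}/T)^2$ in the bound of BGW is therefore a cost of empirical risk minimization itself. It arises without heavy tails, serial dependence or approximation error. Avoiding it requires information that the pooled second moments do not contain. The results do not address forecasts that are nonlinear in the predictors, or models with a single factor.

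## Appendix A Proofs

*Proof of Lemma 1.* We have $R(\theta)=1+\|\vartheta-B'\theta\|^2+\|\theta\|^2$. With $D=(B'B+I_K)^{-1}$, which has norm at most $1/\lambda$, this gives
$$\theta^*=BD\vartheta,\qquad \vartheta-B'\theta^*=D\vartheta,\qquad \|\theta^*\|^2\le R^*-1=\vartheta'D\vartheta.$$
Part (i) follows.

For (ii), note that $P_t'\vartheta^*=X_t'\theta^*$ is the linear projection of $\vartheta'F_t$ on $X_t$, so its variance $\|\vartheta^*\|^2$ is at most one. The residual $\chi_t$ of this projection has variance $R^*-1$.

For (iii), condition on $(F_t,s_t)$ and use $s_t^2\le2$. ∎

*Proof of Lemma 2.* Since $JF_t=\zeta_tF_t$, we have $\mathbf S\mathbf F=\mathbf FS_0$, and $M$ commutes with $J$. Thus $\mathbf S\mathbf Q=\mathbf QS_0$, and $\mathbf S$ commutes with the projector $\mathbf Q\mathbf Q'$. It follows that $\mathbf Q'(\mathbf Y-\mathbf X\theta)/\sqrt T=y-Z\theta$ and
$$(I-\mathbf Q\mathbf Q')(\mathbf Y-\mathbf X\theta)=(I-\mathbf Q\mathbf Q')\boldsymbol\varepsilon-\mathbf S(I-\mathbf Q\mathbf Q')\mathbf G\theta.$$
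Let $R^\perp(\theta)$ be the squared norm of the last vector divided by $T$. The independence claim holds because complementary orthogonal projections of a standard Gaussian vector are independent. ∎

### A.1 Proofs for Theorem 1

*Proof of Proposition 1.* Lemma A.1(i), applied to $\mathbf F$, $WV$ and $W'$, gives
$$\|M-I_K\|=O_P(\sqrt{K/T}),\qquad \|WB\|=O_P(\sqrt{\lambda K}),\qquad \|WW'-pI_K\|=O_P(\sqrt{pK}).$$
We also have $1/\lambda\le e_T$ and $\sqrt{pK}/(\lambda T)\le e_T^2$. Therefore, in spectral norm,
$$H=(\Lambda-I_K/\lambda)M+\frac{B'W'S_0}{\lambda\sqrt T}=\Lambda+O_P(e_T),$$
$$\frac{ZZ'}\lambda=\Lambda+\rho S_0^2+O_P(e_T)=\Lambda+dJ+\rho I_K+O_P(e_T).$$
The eigenvalue gap $2r$ is bounded away from zero, so Lemma A.1(ii) gives $\|\hat\Pi-\Pi\|=O_P(e_T)$. Finally, $e_T=o(\bar e)$. ∎

*Proof of Proposition 2.* Under $\mathbb P(\cdot\mid\mathcal G)$, the matrix $O$ is Haar distributed and independent of
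$$y\sim\mathcal N(bMm,\ \tau^2M^2/K+I_K/T).$$
Let $\sigma^2=\tau^2/K+1/T$, and let $\sigma^2l_1,\dots,\sigma^2l_K$ be the eigenvalues of this covariance matrix. On $\mathcal E$ we have $|l_i-1|\le3\bar e$ and $\|Mm-\hat\Pi m\|\le\bar e$. The divergence thus equals
$$\frac{b^2\|Mm-\hat\Pi m\|^2}{2\sigma^2}+\frac12\sum_{i=1}^K(l_i-1-\log l_i)\le CK\Big(\frac{\bar e^2}{\tau^2}+\bar e^2\Big)=o(K).\qquad∎$$

*Proof of Proposition 3.* We condition on $\mathcal G$ and work on $\mathcal E$. For large $T$ we have $\|H^{-1}\|\le2$, so $Z_0$ has rank $K$.

**Step 1: the symmetry.** Independently of $(O,y)$, draw fair signs $\omega_{k+1},\dots,\omega_K$ and set
$$U=\hat\Pi+\sum_{j>k}\omega_j\hat u_j\hat u_j'.$$
Since $U$ is orthogonal and commutes with $Z_0Z_0'$, the relation $\tilde UZ_0'=Z_0'U$ defines an isometry $\tilde U$ of the range of $Z_0'$. Extend it to $\mathbb R^p$ by an independent Haar orthogonal transformation of $\ker Z_0$. Since $U^2=I_K$, we have $Z_0\tilde U=UZ_0$.

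Under $\widetilde{\mathbb P}$, the pair $(O\tilde U',Uy)$ has the same law as $(O,y)$, because $U$ fixes the mean of $y$. This substitution turns $(Z,y)$ into $(UZ,Uy)$. By Lemma 2 it leaves $R_T$, and hence $\hat\theta$, unchanged. It turns $B$ into $O\tilde U'B_0$.

Write $O'\hat\theta=Z_0'w/\lambda+\theta_\perp$ with $\theta_\perp\in\ker Z_0$. After the substitution, $B'\hat\theta$ becomes $HUw+g$, where $g=B_0'\tilde U\theta_\perp$. It is therefore enough to fix $w$ and $\theta_\perp$, with $\|\theta_\perp\|\le d+\lambda^{-1/2}$, and bound the probability over $(U,\tilde U)$ of
$$\|HUw+g-bm\|\le b_1\sqrt\Psi.\tag{A.1}$$

**Step 2: the bound $1/2$.** Put $w_+=(I-\hat\Pi)w$ and $x=H\hat\Pi w-bm$. The vector in (A.1) is $x+z$, where $z=HUw_++g$ has the same law as $-z$.

Suppose that $\|x\|\le b_1\sqrt\Psi$. Then $\|\hat\Pi w\|\le C$, and (3) gives
$$\|x\|\ge|\nu'x|\ge b\sqrt\Psi-C\bar e>b_1\sqrt\Psi,$$
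which is a contradiction. So $x$ lies outside the ball of radius $b_1\sqrt\Psi$. By convexity, at most one of $x+z$ and $x-z$ lies inside it. Thus (A.1) has probability at most $1/2$.

**Step 3: the exponential bound.** The vector $\tilde U\theta_\perp$ is uniform on a sphere in a space of dimension $p-K$, where $p/K\to\infty$. The matrix $B_0$ has rank $K$ and norm at most $\sqrt{\kappa\lambda}$. Writing $\tilde U\theta_\perp$ as a normalized Gaussian vector and using chi-square tail bounds, we obtain, with probability at least $1-e^{-K}$,
$$\|g\|\le C\sqrt{\lambda K/p}\,(d+\lambda^{-1/2})\le Ce_T\le\bar e.$$
Here we used $\lambda K/p=K/(T\rho)\le e_T^2/d$ and $K/p\le e_T^2$. It remains to bound the probability that
$$\|HUw-bm\|\le b_1\sqrt\Psi+\bar e.\tag{A.2}$$

We may assume that some choice of signs satisfies (A.2). Then $\|w\|\le C$, and every such choice satisfies
$$\|\Lambda Uw-bm\|\le b_1\sqrt\Psi+C\bar e.\tag{A.3}$$
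Since $\|\Lambda m-am\|=d$ and $\|\Lambda^{-1}\|\le1$, this implies $\|Uw-bm/a\|\le Cd$. Consequently $\|w_+\|=\|(I-\hat\Pi)Uw\|\le Cd$.

Let $q_j=\hat u_j'\Lambda\nu$ and $w_j=\hat u_j'w$. Taking the inner product with $\nu$ in (A.3) and using (3), we find that (A.2) implies
$$\sum_{j>k}\omega_jq_jw_j\ge(b-b_1)\sqrt\Psi-C\bar e\ge c_0d\tag{A.4}$$
for a constant $c_0>0$.

Define $\Xi=K\sum_jq_j^4$. Given $Z_0$, each $q_j$ is a linear form of norm at most $\kappa$ in $m$, and $m$ is uniform on the unit sphere of a $k$-dimensional space. Hence $\mathbb E\Xi\le3\kappa^4K^2/k^2\le27\kappa^4$.

The indices with $q_j^2>C_1(1+\Xi)/K$ have $\sum q_j^2\le1/C_1$. By the Cauchy–Schwarz inequality they contribute at most $Cd/\sqrt{C_1}$ to (A.4), which is at most $c_0d/2$ for a large constant $C_1$. The other indices have $\sum q_j^2w_j^2\le C(1+\Xi)d^2/K$. By Hoeffding's inequality, their contribution reaches $c_0d/2$ with probability at most $\exp\{-cK/(1+\Xi)\}$. Adding $e^{-K}$ completes the proof. ∎

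### A.2 Proofs for Theorem 2

*Proof of Proposition 4.* Stack $P_t'$ in $\mathbf P$. In this proof, $\mathbf P=\sqrt T\,\mathbf QM$ denotes its polar decomposition. By Lemmas 1(iii) and A.1(i), $\|M-I_K\|=O_P(e_T)$. Set $A=\mathbf Q\Lambda_K\mathbf Q'$ and $\mathbf U=\mathbf XV_R=\mathbf S\mathbf GV_R$. Then
$$\mathbf X\mathbf X'=\lambda\mathbf P\Lambda_K\mathbf P'+\mathbf U\mathbf U'.$$
The matrix $\mathbf GV_R$ is standard Gaussian, so $\|\mathbf U\mathbf U'-p\mathbf S^2\|=O_P(\sqrt{pT})$. Since $\sqrt{pT}/(\lambda T)\le e_T$, the first claim follows.

Next, $\hat\theta_\phi=\mathbf X'w/(\lambda\sqrt T)$, where $w=\phi(\hat\Gamma)\mathbf Y/\sqrt T$ has norm $O_P(1)$. As $V_R'\theta^*=0$,
$$R(\hat\theta_\phi)-R^*=\|\Lambda_KM\mathbf Q'w-\vartheta^*\|^2+\frac{\|\mathbf U'w\|^2}{\lambda^2T}.$$
The last term is $O_P(p/(\lambda^2T))=O_P(e_T^2)$. Hence
$$\sqrt{R(\hat\theta_\phi)-R^*}\le\|Aw-\mathbf Q\vartheta^*\|+O_P(e_T).$$

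By Lemma 1(ii), $\mathbf Y/\sqrt T=\mathbf Q\vartheta^*+(\boldsymbol\varepsilon+\boldsymbol\chi)/\sqrt T+O_P(e_T)$. We treat the three terms in turn.

- The term $\mathbf Q\vartheta^*$ contributes at most $\|(A\phi(\hat\Gamma)-I)\Pi_A\|$, since $\|\vartheta^*\|\le1$.
- The vector $\boldsymbol\varepsilon$ is independent of $A\phi(\hat\Gamma)$, which has bounded norm and rank at most $K$. It contributes $O_P(\sqrt{K/T})$.
- The vectors $P_t\chi_t$ are i.i.d. and centered, and their coordinates have bounded variance by sub-Gaussianity. Thus $\|\Pi_A\boldsymbol\chi\|/\sqrt T=O_P(\sqrt{K/T})$, while $\|\boldsymbol\chi\|/\sqrt T=O_P(\lambda^{-1/2})$.

Writing $A\phi(\hat\Gamma)\boldsymbol\chi=\Pi_A\boldsymbol\chi+(A\phi(\hat\Gamma)-\Pi_A)\boldsymbol\chi$ gives (5). ∎

*Proof of Proposition 5.* Choose $\delta_1\in(\delta_0,\bar\delta)$ with $\Psi(\delta_1)<\psi$. In this proof, $a$ is the value in (2) at $\delta_1$. Partition $[-\delta_0,\kappa+\delta_0]$ into intervals $I_1,\dots,I_\ell$ of length at most $\delta_1-\delta_0$, and pick $g_j\in I_j$.

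Consider triples $(A,\Gamma,y)$, where $A$ and $\Gamma$ are as in the statement and $y$ is a unit vector in the range of $A$. Let $E_j$ be the spectral projector of $\Gamma$ for $I_j$. Then $\Gamma_1=\sum_jg_jE_j$ satisfies $\|\Gamma_1-A\|\le\delta_1$. Associate with each triple the convex quadratic
$$f(x)=\Big\|y-A\sum_jx_jE_jy\Big\|^2,\qquad x\in\mathbb R^\ell.$$
We seek a single $x$ with $f(x)\le\psi$ for all triples, since $\phi=\sum_jx_j1_{I_j}$ then has the required property. Suppose that there is none.

**Step 1: duality.** The set of these quadratics is convex. Indeed, the triple
$$(A_1\oplus A_2,\ \Gamma^{(1)}\oplus\Gamma^{(2)},\ \sqrt t\,y_1\oplus\sqrt{1-t}\,y_2)$$
produces $tf_1+(1-t)f_2$. By Lemma A.1(iv), for every integer $N$ there is therefore a triple with $f(x)>\psi$ whenever $\|x\|\le N$. Below, $o(1)$ refers to $N\to\infty$ along these triples.

Let $x$ minimize $f(x)+\|x\|^2/N^2$. Comparison with $x=0$ gives $\|x\|\le N$. The residual $n_0=y-A\sum_jx_jE_jy$ lies in the range of $A$ and has $\|n_0\|^2>\psi$. The first-order conditions are $\langle An_0,E_jy\rangle=x_j/N^2$, and they imply $\langle n_0,y\rangle\ge\|n_0\|^2$. Hence $n=n_0/\|n_0\|$ satisfies $\langle n,y\rangle>\sqrt\psi$.

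Let $P$ project onto the span of those $E_jy$ whose norm is at least $N^{-1/2}$. Then $P$ commutes with $\Gamma_1$, and
$$\|y-Py\|^2\le\ell/N,\qquad \|PAn\|^2\le1/(N\psi).$$
Regard $Q=\Pi_AP\Pi_A$ as an operator on the range of $A$. It satisfies $0\preceq Q\preceq I$, $Qy=y+o(1)$ and $QAn=o(1)$. Therefore
$$\sigma^2:=\|Q^2n\|^2\ge\langle Q^2n,y\rangle^2\ge\psi-o(1).\tag{A.5}$$
For $v$ and $w$ in the range of $A$ we also have
$$|\langle Qv,A(I-Q)w\rangle|=|\langle Pv,(A-\Gamma_1)(I-P)w\rangle|\le\delta_1\langle v,Qv\rangle^{1/2}\langle w,(I-Q)w\rangle^{1/2}.\tag{A.6}$$

**Step 2: a lower bound on a quadratic form.** Put $u=(Q+Q^2)n/2$. We claim that, for large $N$,
$$\langle u,Au\rangle\ge a\|u\|^2.\tag{A.7}$$
Since $q^2\le(q+q^2)/2\le1$ on $[0,1]$, we have $\|u\|\ge\sigma$ and $\langle u,n\rangle\ge\|u\|^2$. Thus $\bar u=u/\|u\|$ satisfies $s:=\langle\bar u,n\rangle\ge\sigma$. Moreover, $\langle A\bar u,n\rangle=o(1)$ because $QAn=o(1)$.

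Let $t=\langle\bar u,A\bar u\rangle\ge1$. On the range of $A$ we have $A^2\preceq(1+\kappa)A-\kappa I$, so
$$\|A\bar u-t\bar u\|^2\le(t-1)(\kappa-t).$$
The function $(t-1)(\kappa-t)/t^2$ increases on $[1,\kappa/\bar c]$ and equals $\delta_1^2/a^2$ at $t=a$. If $t<a$, it follows that
$$\langle A\bar u,n\rangle\ge t\Big(s-\frac{\delta_1}a\sqrt{1-s^2}\Big).$$
The right side is bounded away from zero, by (A.5) and $\psi>\delta_1^2/(a^2+\delta_1^2)$. This is impossible for large $N$, which proves (A.7).

**Step 3: an upper bound on the same form.** Write $[\pi(q)]=\langle n,\pi(Q)n\rangle$ for a polynomial $\pi$, and put $z=(Q-Q^2)n/2$. Since $u-z=Q^2n$, $u+z=Qn$ and $QAn=o(1)$,
$$\langle u,Au\rangle=\langle z,Az\rangle-\langle Q^2n,A(I-Q)n\rangle+o(1).$$
Apply (A.6) with $(v,w)=(Qn,n)$, and then the arithmetic–geometric mean inequality:
$$|\langle Q^2n,A(I-Q)n\rangle|\le\delta_1[q^3]^{1/2}[1-q]^{1/2}\le\frac a2[q^3]+\frac{\delta_1^2}{2a}[1-q].$$
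The choice $(v,w)=((I-Q)n/2,\ Qn/2)$ gives, in the same way,
$$\langle z,Az\rangle\le\frac{\delta_1}4[q(1-q)^2]^{1/2}[q^2(1-q)]^{1/2}\le\frac{\delta_1^2}{2a}[q(1-q)]+\frac a{32}[q^2(1-q)].$$
Combining these bounds with (A.7),
$$a\Big[\frac{q^2(1+q)^2}4-\frac{q^3}2-\frac{q^2(1-q)}{32}\Big]\le\frac{\delta_1^2}{2a}[1-q^2]+o(1).$$
The polynomial on the left equals $q^4/2+q^2(1-q)(7+8q)/32$, which is at least $q^4/2$ on $[0,1]$. Also $1-q^2\le1-q^4$ there, and $[q^4]=\sigma^2$. Hence
$$a^2\sigma^2\le\delta_1^2(1-\sigma^2)+o(1).$$
This says $\sigma^2\le\Psi(\delta_1)+o(1)$, which contradicts (A.5). ∎

### A.3 Proofs for Section 5

*Proof of Theorem 3.* By Proposition 3 and the union bound, on $\mathcal E$ some $\hat\theta_l$ is accurate with $\widetilde{\mathbb P}(\cdot\mid\mathcal G)$-probability at most $2L\exp\{-cK/(1+\Xi)\}$. Thus (4) holds for this event, with denominator $cK/(1+x)-\log(2L)$. Since $\log L=o(K)$, the ratio still tends to zero. The proof then ends as that of Theorem 1 does. ∎

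*Proof of Proposition 6.* Let $D_j=\Sigma^{1/2}(\theta_j-\theta^*)$, so that $R(\theta_j)-R^*=\|D_j\|^2$. Then
$$D_j=(I-\mu_j\Sigma)D_{j-1}+z_j,$$
where the $z_j$ are martingale differences. Expand $X_t'\Sigma X_t$ in the eigenbasis of $\Sigma$ and apply the Cauchy–Schwarz inequality and Lemma 1(iii). This gives, for every $\theta$,
$$\mathbb E\big[X_t'\Sigma X_t(Y_t-X_t'\theta)^2\big]\le C\operatorname{tr}(\Sigma^2)\{1+R(\theta)-R^*\}.$$
Since $\mu_j\le1/\lambda$ and $\operatorname{tr}(\Sigma^2)\le\kappa^2\lambda^2K+p$, we obtain
$$\mathbb E\|z_j\|^2\le Cne_T^2(1+\mathbb E\|D_{j-1}\|^2).$$
By Lemma 1, $D_0$ lies in the range of $B$ and $\|D_0\|\le1$.

In case (i), $\|I-\mu_j\Sigma\|\le1$, and on the range of $B$ this norm is at most $1-1/\kappa$. Hence
$$\mathbb E\|D_j\|^2\le e^{-2j/\kappa}+Cne_T^2\sum_{i<j}(1+\mathbb E\|D_i\|^2).$$
As $n^2e_T^2\to0$, induction gives $\mathbb E\|D_j\|^2\le2$ for all $j\le n$. It follows that $\mathbb E\|D_n\|^2\le e_T^2+3Cn^2e_T^2$.

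In case (ii), $(I-\mu_2\Sigma)(I-\mu_1\Sigma)D_0=0$, and each factor has norm at most $\kappa$. So $\mathbb E\|D_1\|^2\le C$ and $\mathbb E\|D_2\|^2\le Ce_T^2$. ∎

### A.4 Auxiliary Results

**Lemma A.1.** *The following results are standard.*

*(i) (Vershynin, 2012, Theorem 5.39.) Let $\mathbf A$ be an $N\times n$ matrix, $n\le N$, whose independent rows $a_i'$ satisfy $\mathbb Ea_ia_i'=I_n$ and $\mathbb E\exp(v'a_i)\le\exp(\|v\|^2)$. With probability at least $1-2e^{-cx^2}$, all singular values of $\mathbf A$ lie within $C\sqrt n+x$ of $\sqrt N$, where $c$ and $C$ are absolute constants. In particular, $\|\mathbf A'\mathbf A-NI_n\|=O_P(\sqrt{Nn})$.*

*(ii) (Davis and Kahan, 1970.) Let $\Gamma$ and $\hat\Gamma$ be symmetric. Suppose the $k$-th and $(k+1)$-th smallest eigenvalues of $\Gamma$ differ by $g>2\|\hat\Gamma-\Gamma\|$. Then the projectors associated with the $k$ smallest eigenvalues of the two matrices differ in norm by at most $2\|\hat\Gamma-\Gamma\|/g$.*

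*(iii) For probability measures $\mathbb P,\widetilde{\mathbb P}$ with divergence $\mathrm{KL}=\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})$ and any event $\mathcal A$,*
$$\mathbb P(\mathcal A)\le\widetilde{\mathbb P}(\mathcal A)+\sqrt{\mathrm{KL}/2},\qquad \mathbb P(\mathcal A)\log\frac1{\widetilde{\mathbb P}(\mathcal A)}\le\mathrm{KL}+\log2.$$
*The first is Pinsker's inequality. The second follows from the data processing inequality applied to $1_{\mathcal A}$.*

*(iv) (Sion, 1958.) Let $\mathcal X$ and $\mathcal Y$ be convex subsets of finite-dimensional spaces, with $\mathcal X$ compact. If $g$ is continuous, convex in $x$ and concave in $y$, then $\min_x\sup_yg(x,y)=\sup_y\min_xg(x,y)$.*

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235.

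Boot, T. and Keijsers, B. (2025). Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Brownlees, C., Guðmundsson, G. S. and Wang, Y. (2024). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7.

Dicker, L. H. and Foster, D. P. (2013). One-shot learning and big data with $n=2$. *Advances in Neural Information Processing Systems* 26.

Gurdogan, H. and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P. and Sidford, A. (2018). Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *Journal of Machine Learning Research* 18.

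Jones, C. S. (2001). Extracting factors from heteroskedastic asset returns. *Journal of Financial Economics* 62.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association* 97.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research* 24.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

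Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.
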